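\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\smin}{\sigma_{\min}}

\title{One Barrier Is Enough:\\ A Short Convergence Proof for\\ Normalised Monte Carlo Exploring Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Monte Carlo Exploring Starts (MCES) can fail to find an optimal policy when the actions of a state are updated at different rates.
For initial-visit updates, Oliviers and Vinnicombe showed that dividing the learning rate by the conditional probability of the initial action gives almost sure convergence to optimality.
Their argument takes each policy improvement through three probabilistic stages and then chains the improvements together.
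This paper gives a short, self-contained proof of their theorem.
We study a single policy, maximal among those used infinitely often, and control the noise with one second-moment estimate against a deterministic barrier.
The proof also removes two hypotheses: ties between greedy actions may be broken in any way, and the learning rates need no comparability condition.
\end{abstract}

\section{Introduction}

In reinforcement learning, an agent uses sampled experience to learn how to control a Markov decision process (MDP).
We consider an MDP with a finite set $\mathcal S$ of non-terminal states, finite action sets $\mathcal A(s)$, rewards of finite variance and a discount factor $\gamma\in[0,1]$.
Rewards are zero after termination.
Throughout, a policy $\pi$ is deterministic and assigns an action $\pi(s)\in\mathcal A(s)$ to each state.
Its action values and state values are
\[
q_\pi(s,a)=\E_\pi\Big[\sum_{t\ge0}\gamma^t r_t \;\Big|\; s_0=s,\ a_0=a\Big],
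\qquad
v_\pi(s)=q_\pi(s,\pi(s)).
\]
We call $\mu$ \emph{better} than $\pi$, written $\mu\succ\pi$, if $v_\mu\ge v_\pi$ in every state and $v_\mu\ne v_\pi$.
An optimal policy is denoted by $\pi_*$.
The policy $\pi$ is \emph{greedy} for the estimates in the closed region
\[
Q(\pi):=\{q : q(s,\pi(s))\ge q(s,a)\ \text{for all } (s,a)\}.
\]

Monte Carlo Exploring Starts (MCES) tries to learn $q_{\pi_*}$ from simulated episodes~\cite{SB}.
Each episode begins at a random state-action pair and then follows a policy that is greedy for the current estimate.
The \emph{initial-visit} (IV) variant moves the estimate at the starting pair towards the observed return.
The analysis is difficult because the mean of this return jumps whenever the greedy policy changes, and near the boundary of a region the noise can cause such a change however small the learning rate is.

\subsection{Previous work}

IV MCES need not converge to $q_{\pi_*}$ when starts favour non-greedy actions~\cite[Example~5.12]{BT} or, with sample-average learning rates, greedy actions~\cite{OVfix}.
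For the related state-value algorithm, non-uniform sampling of states can already prevent convergence~\cite{Chen26}.
Convergence does hold when all components are updated at the same effective rate~\cite{Tsitsiklis,Chen18,Liu}, by an argument that does not extend to state-dependent rates.

Oliviers and Vinnicombe proved that equal rates among the actions of each state suffice.
They treat uniform action sampling in~\cite{OVuniform} and normalised learning rates in~\cite[Theorem~1]{OVfix}.
Theirs is the only proof of the latter theorem that we know.
It adapts Proposition~20 of~\cite{OVuniform}, with its supporting Lemmas~15, 17 and~18.
The mean-field dynamics are shown to improve the policy, and each improvement is transferred to the noisy algorithm through three events, called \emph{seed}, \emph{grow} and \emph{lock-in}.
Repeated attempts then produce an unbroken chain of improvements that ends at an optimal policy.

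We keep two of their ideas: the gaps between estimates within a state drift in the direction of policy improvement, and a bounded run of favourable updates opens such a gap.
Following improving policies with positive probability also appears in~\cite{Amortila}, and lock-in estimates are standard in stochastic approximation~\cite{Borkar}.
Our barrier estimate is a variant of the H\'ajek--R\'enyi and Dubins--Savage inequalities~\cite{HR,DS}, and we prove it directly.

\subsection{Contributions}

We simplify the proof of~\cite[Theorem~1]{OVfix} in three ways.
First, we replace the chain of improvements by an extremal choice of one policy, so that no sequence of transitions or attempts has to be tracked.
Second, we replace the grow and lock-in stages by a single estimate over the whole future, which makes the comparability condition on the learning rates unnecessary.
Third, we open the gaps by a one-step induction that works whichever greedy policy is selected, which makes the tie-breaking condition unnecessary.
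No result of~\cite{OVfix,OVuniform} is used.
The only theorems we quote are the Robbins--Siegmund theorem and L\'evy's zero--one law.

\section{Convergence of initial-visit MCES}
\label{sec:main}

Given an estimate $q_0$, iteration $k=0,1,\ldots$ of IV MCES is as follows.
\begin{enumerate}
\item Choose a policy $\pi_k$ with $q_k\in Q(\pi_k)$, and a distribution $\sigma_k$ over state-action pairs. Both choices may be randomised and may depend on the past and on each other.
\item Draw $(s_k,a_k)$ from $\sigma_k$. Simulate a fresh episode that starts at this pair and then follows $\pi_k$, and let $\tilde q_k$ be its discounted return.
\item Leave all other entries unchanged and set
\[
q_{k+1}(s_k,a_k)=q_k(s_k,a_k)+\eta_k(s_k,a_k)\big(\tilde q_k-q_k(s_k,a_k)\big).
\]
\end{enumerate}
Write $f_k(s):=\sum_a\sigma_k(s,a)$ for the probability of starting in $s$, and $g_k(a|s):=\sigma_k(s,a)/f_k(s)$ for the conditional probability of the initial action.

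\begin{theorem}
\label{thm:main}
Assume
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Discounting or termination.}
Either $\gamma<1$, or episodes terminate almost surely under every policy and from every starting pair.
\item \textbf{Strict exploring starts.}
There is a constant $\smin>0$ with $\sigma_k(s,a)\ge\smin$ for all $k$, $s$ and $a$.
\item \textbf{Non-increasing Robbins--Monro learning rates.}
The numbers $\alpha_k\in(0,1]$ satisfy $\alpha_{k+1}\le\alpha_k$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{enumerate}
Then, for every $q_0$ and every way of breaking ties, IV MCES with
\begin{equation}
\label{eq:rates}
\eta_k(s,a):=\frac{\alpha_k}{g_k(a|s)}
\end{equation}
satisfies $q_k\to q_{\pi_*}$ almost surely.
\end{theorem}

Theorem~1 of~\cite{OVfix} has the same conclusion under two further hypotheses.
One is that every tied greedy action is selected with probability at least some $\beta>0$, which rules out taking the first maximiser.
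The other is that $\alpha_{k+i}\ge\rho_\alpha\alpha_k$ for some $\rho_\alpha>0$, all large $k$ and all $0\le i\le1/\alpha_k$.
This does not follow from (3), as one sees by holding the value $1/m!$ for $m!$ steps, for $m=1,2,\ldots$ in turn.

The main idea is that a policy cannot be greedy infinitely often unless better policies keep appearing or the target $q_{\pi_k}$ stops changing.
We outline the argument here and prove it in full in Appendix~\ref{app:proof}.

\begin{proof}[Proof sketch]
Fix a policy $\pi$ and consider the gaps $q_k(s,\pi(s))-q_k(s,a)$.
Call $(s,a)$ \emph{bad} if $q_\pi(s,a)<v_\pi(s)$.
A policy that avoids the bad pairs is at least as good as $\pi$.

\medskip\noindent
\textit{Step 1. Wide gaps stay open.}
While the target is $q_\pi$, the drift of a bad gap keeps it above a deterministic barrier that rises from order $L\alpha_k$ to order one.
The shortfall caused by noise, measured relative to the barrier, has second moment $O(1/L+\sum_{j\ge k}\alpha_j^2)$.
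So, for large $L$ and $k$, with probability at least $1/2$ the target either never changes or changes to that of a better policy.

\medskip\noindent
\textit{Step 2. Narrow gaps can be widened.}
Suppose $\pi$ is greedy, some bad gap is narrow, and $\pi_k$ is not better than $\pi$.
Then a single update, whose probability is bounded below, widens a narrow gap by order $\alpha_k$ and shrinks none.
By induction, whenever $\pi$ is greedy at a late time, there is a fixed positive probability that a better policy appears or the target settles at $q_\pi$.

\medskip\noindent
\textit{Step 3. A maximal recurring policy is optimal.}
Take $\pi$ maximal among the policies used infinitely often.
Better policies eventually stop appearing, so by L\'evy's zero--one law the target settles at $q_\pi$.
Hence $q_k\to q_\pi$, and $\pi$ is greedy for its own action values.
\end{proof}

The normalisation \eqref{eq:rates} is what makes Step~1 one-dimensional.
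It gives all actions of a state the same mean rate $\alpha_kf_k(s)$, so the drift of a gap depends on the two estimates only through their difference.

\section{Conclusion}

We have given a short proof that IV MCES with normalised learning rates converges to optimality.
One barrier estimate and one induction, applied to a single policy, suffice, and neither random tie-breaking nor comparable learning rates are needed.

The argument gives no rate of convergence, and it does not address first-visit updates.
It uses the monotonicity of $\alpha_k$ in both Step~1 and Step~2.
We do not know whether the Robbins--Monro conditions alone are enough.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Let $\F_k$ contain the history up to and including the choice of $\pi_k$ and $\sigma_k$, before $(s_k,a_k)$ is drawn.
By conditioning, we may take $q_0$ to be deterministic.
We write $\|\cdot\|$ for the maximum norm, $x^+$ for $\max\{x,0\}$ and $d$ for the number of state-action pairs.
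We use two classical results.
\begin{itemize}
\item \emph{Robbins--Siegmund theorem}~\cite{RS}.
Let $X_k,b_k,c_k,e_k\ge0$ be adapted, with $\E[X_{k+1}\mid\F_k]\le(1+b_k)X_k+c_k-e_k$.
Almost surely on $\{\sum_k(b_k+c_k)<\infty\}$, the sequence $X_k$ has a finite limit and $\sum_ke_k<\infty$.
\item \emph{L\'evy's zero--one law}~\cite[Chapter~14]{Williams}.
For every event $A$ in the $\sigma$-field generated by $\bigcup_k\F_k$, we have $\Prob(A\mid\F_k)\to\mathbf 1_A$ almost surely.
\end{itemize}

\subsection{Policy improvement and averaging}

Let $P_\mu$ be the transition matrix of policy $\mu$ on the non-terminal states.
By assumption~(1), the powers of $\gamma P_\mu$ decay geometrically, so $(I-\gamma P_\mu)^{-1}=\sum_t(\gamma P_\mu)^t$ has non-negative entries.
The Bellman equations show that $v_\pi$ determines $q_\pi$, and that
$(I-\gamma P_\mu)(v_\mu-v_\pi)=q_\pi(\cdot,\mu(\cdot))-v_\pi$.
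Hence, for any two policies,
\begin{align}
\label{eq:up}
q_\pi(s,\mu(s))\ge v_\pi(s)\ \text{ for all } s &\quad\Longrightarrow\quad v_\mu\ge v_\pi,\\
\label{eq:down}
q_\pi(s,\mu(s))\le v_\pi(s)\ \text{ for all } s &\quad\Longrightarrow\quad v_\mu\le v_\pi.
\end{align}

The $L^2$ norms of the terms $\gamma^tr_t$ also decay geometrically, so returns have finite second moments.
The law of a return depends only on the policy and the starting pair, for which there are finitely many choices.
Thus all these second moments are at most some $B^2$ with $B>0$, and $\|q_\pi\|\le B$ for every $\pi$.
Splitting each update into its conditional mean and a centred term gives
\begin{equation}
\label{eq:sa}
q_{k+1}(s,a)=q_k(s,a)+\alpha_kf_k(s)\big(q_{\pi_k}(s,a)-q_k(s,a)\big)+\alpha_kw_k(s,a).
\end{equation}
Both $f_k(s)$ and $g_k(a|s)$ lie in $[\smin,1]$, so
\begin{equation}
\label{eq:noise}
\E[w_k(s,a)\mid\F_k]=0,
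\qquad
\E[w_k(s,a)^2\mid\F_k]\le 2\smin^{-2}\big(B^2+q_k(s,a)^2\big).
\end{equation}
In particular, every $q_k$ is square integrable.
The following averaging fact is standard (compare~\cite[Chapter~4]{BT} and~\cite{OVuniform}).

\begin{lemma}
\label{lem:average}
Fix a pair $(s,a)$ and a compact interval $J$, possibly a single point.
Almost surely, if $q_{\pi_k}(s,a)\in J$ for all large $k$, then $\operatorname{dist}(q_k(s,a),J)\to0$.
\end{lemma}

\begin{proof}
The function $\phi(x):=\operatorname{dist}(x,J)^2$ is convex and satisfies $\phi(x+u)\le\phi(x)+\phi'(x)u+u^2$.
Put $X_k:=\phi(q_k(s,a))$.
By \eqref{eq:sa} and \eqref{eq:noise}, there is a constant $c$ such that
\[
\E[X_{k+1}\mid\F_k]\le(1-\smin\alpha_k)X_k+\alpha_k\,\phi(q_{\pi_k}(s,a))+c\,\alpha_k^2(1+X_k).
\]
On the event in question, the middle term is eventually zero.
The Robbins--Siegmund theorem then shows that $X_k$ converges and $\sum_k\alpha_kX_k<\infty$.
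Since $\sum_k\alpha_k=\infty$, the limit is zero.
\end{proof}

\subsection{Wide gaps stay open}

Fix a policy $\pi$ and a time $n$.
Let $E=E_{\pi,n}$ be the event that both of the following hold:
\begin{enumerate}[label=(\alph*)]
\item for all $k\ge n$, we have $\|q_k\|\le B+1$ and $\pi_k\not\succ\pi$;
\item $v_{\pi_k}\ne v_\pi$ for infinitely many $k$.
\end{enumerate}
Put $h_k:=\Prob(E^c\mid\F_k)$.
Our aim is to bound $h_k$ away from zero at all late times at which $\pi$ is greedy.

Choose $\delta>0$ so that each of the finitely many positive differences $q_\mu(s,a)-q_\mu(s,a')$, over all policies $\mu$, is at least $3\delta$.
Define the \emph{gaps}
\[
G_k(s,a):=\frac{q_k(s,\pi(s))-q_k(s,a)}{\delta},\qquad a\ne\pi(s).
\]
Thus $q_k\in Q(\pi)$ exactly when all gaps are non-negative.
Call $(s,a)$ \emph{bad} if $q_\pi(s,a)<v_\pi(s)$.
For a bad pair, at any time $j$ with $v_{\pi_j}=v_\pi$ and $\|q_j\|\le B+1$, subtracting two instances of \eqref{eq:sa} gives
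\begin{equation}
\label{eq:gap}
G_{j+1}=G_j+\alpha_jf_j(s)(D-G_j)+\alpha_j\xi_j,
\qquad
\E[\xi_j\mid\F_j]=0,\quad \E[\xi_j^2\mid\F_j]\le C.
\end{equation}
Here $G_j=G_j(s,a)$, $D:=(v_\pi(s)-q_\pi(s,a))/\delta\ge3$ and $C:=16(B+1)^2/(\smin\delta)^2$.
Choose an integer $L\ge1$, and then a time $K\ge n$, so large that
\begin{equation}
\label{eq:constants}
C\Big(\frac1{\smin L}+\sum_{j\ge K}\alpha_j^2\Big)\le\frac1{2d}
\qquad\text{and}\qquad
L\alpha_K\le1.
\end{equation}
Let $W_k$ be the event that $G_k(s,a)\ge L\alpha_k$ for every bad pair.

\begin{lemma}
\label{lem:barrier}
For every $k\ge K$, we have $h_k\ge1/2$ almost surely on $W_k$.
\end{lemma}

\begin{proof}
Let $T$ be the first time $j\ge k$ at which $v_{\pi_j}\ne v_\pi$ or $\|q_j\|>B+1$, with $T=\infty$ if there is none.
On $E$, this stopping time is finite, $v_{\pi_T}\ne v_\pi$ and $\pi_T\not\succ\pi$.
By \eqref{eq:up}, some pair $(s,\pi_T(s))$ is then bad, and its gap at time $T$ is at most zero because $\pi_T$ is greedy.
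By a union bound, it suffices to show for each bad pair that
\begin{equation}
\label{eq:goal}
\Prob(T<\infty,\ G_T\le0\mid\F_k)\le\frac1{2d}\qquad\text{on } W_k.
\end{equation}

For $j\ge k$, define a deterministic non-decreasing barrier $y_j$ and the relative shortfall $z_j$ by
\[
u_j:=L\alpha_k+\smin\sum_{i=k}^{j-1}\alpha_i,
\qquad
y_j:=\min\{1,u_j\},
\qquad
z_j:=\frac{(y_j-G_j)^+}{y_j}.
\]
Then $z_k=0$ on $W_k$, and $z_j\ge1$ whenever $G_j\le0$.
Since $f_j(s)(D-y_j)\ge\smin$, the barrier satisfies $y_{j+1}\le y_j+\alpha_jf_j(s)(D-y_j)$.
Subtracting \eqref{eq:gap} gives, for $k\le j<T$,
\[
y_{j+1}-G_{j+1}
\le\big(1-\alpha_jf_j(s)\big)(y_j-G_j)-\alpha_j\xi_j
\le y_{j+1}z_j-\alpha_j\xi_j .
\]
Hence $z_{j+1}^2\le(z_j-\alpha_j\xi_j/y_{j+1})^2$, and so
\[
\E[z_{j+1}^2\mid\F_j]\le z_j^2+C\,\frac{\alpha_j^2}{y_{j+1}^2}\qquad\text{on }\{j<T\}.
\]
As $\alpha_j\le\alpha_k$ and $u_{j+1}-u_j=\smin\alpha_j$, we have
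\[
\frac{\alpha_j^2}{y_{j+1}^2}
\le\alpha_j^2+\frac{\alpha_k\alpha_j}{u_ju_{j+1}}
=\alpha_j^2+\frac{\alpha_k}{\smin}\Big(\frac1{u_j}-\frac1{u_{j+1}}\Big).
\]
Summed over $j\ge k$, the last term telescopes to at most $1/(\smin L)$.
By \eqref{eq:constants}, it follows that $\E[z_{\min\{j,T\}}^2\mid\F_k]\le1/(2d)$ on $W_k$ for all $j\ge k$.
Letting $j\to\infty$ and using Fatou's lemma gives \eqref{eq:goal}.
\end{proof}

\subsection{Narrow gaps can be widened}

An integrable random variable is at least its mean with positive probability, and at most its mean with positive probability.
Let $\kappa>0$ be the smallest of these probabilities over the finitely many laws of returns, and put $\theta:=\smin\kappa\in(0,1]$.

\begin{lemma}
\label{lem:widen}
For every $k\ge K$, we have $h_k\ge\theta^{dL}/2$ almost surely on $\{q_k\in Q(\pi)\}$.
\end{lemma}

\begin{proof}
Define the integer
\[
N_k:=\sum_{(s,a):\,a\ne\pi(s)}\Big\lceil\big(L-G_k(s,a)/\alpha_k\big)^+\Big\rceil,
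\]
which is at most $dL$ when $q_k\in Q(\pi)$.
We prove by induction on $i$ that, for all $k\ge K$,
\[
h_k\ge\theta^i/2\qquad\text{on }\{q_k\in Q(\pi),\ N_k\le i\}.
\]
The case $i=0$ follows from Lemma~\ref{lem:barrier}, since $N_k=0$ implies $W_k$.

Let $i\ge1$, $q_k\in Q(\pi)$ and $N_k\le i$.
If $W_k$ holds then $h_k\ge1/2$, and if $\pi_k\succ\pi$ then $h_k=1$.
In all other cases there is a pair $(s,a)$ with
\begin{equation}
\label{eq:pair}
q_{\pi_k}(s,\pi(s))>q_{\pi_k}(s,a)
\qquad\text{and}\qquad
G_k(s,a)<L\alpha_k .
\end{equation}
Indeed, if $v_{\pi_k}=v_\pi$, take a bad pair that violates $W_k$.
Otherwise $v_\pi\le v_{\pi_k}$ is false, so \eqref{eq:down} yields a state with $q_{\pi_k}(s,\pi(s))>v_{\pi_k}(s)$.
Take $a=\pi_k(s)$, whose gap is zero because both policies are greedy.

Select the first pair satisfying \eqref{eq:pair} in some fixed order.
By the choice of $\delta$, and since $L\alpha_k\le1$,
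\[
\big[q_{\pi_k}(s,\pi(s))-q_k(s,\pi(s))\big]+\big[q_k(s,a)-q_{\pi_k}(s,a)\big]
\ge3\delta-\delta\,G_k(s,a)\ge2\delta .
\]
If the first bracket is at least $\delta$, consider the event that episode $k$ starts at $(s,\pi(s))$ and its return is at least its mean.
As $\eta_k\ge\alpha_k$, this raises $q_k(s,\pi(s))$ by at least $\delta\alpha_k$.
Otherwise the second bracket is at least $\delta$, and we consider the event that the episode starts at $(s,a)$ and its return is at most its mean.
This lowers $q_k(s,a)$ by at least $\delta\alpha_k$.

In either case the event has probability at least $\theta$ given $\F_k$.
On it, no gap decreases and the gap of $(s,a)$ increases by at least $\alpha_k$.
Since the gaps are non-negative and $\alpha_{k+1}\le\alpha_k$, we get $q_{k+1}\in Q(\pi)$ and $N_{k+1}\le N_k-1$.
The induction hypothesis at time $k+1$ now gives
\[
h_k=\E[h_{k+1}\mid\F_k]\ge\theta\cdot\theta^{i-1}/2. \qedhere
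\]
\end{proof}

\subsection{A maximal recurring policy is optimal}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By L\'evy's zero--one law, $h_k\to0$ almost surely on $E_{\pi,n}$.
There are countably many pairs $(\pi,n)$, so Lemma~\ref{lem:widen} shows that, almost surely, for all $\pi$ and $n$,
\begin{equation}
\label{eq:levy}
q_k\in Q(\pi)\ \text{for infinitely many } k
\quad\Longrightarrow\quad
E_{\pi,n}\ \text{does not occur}.
\end{equation}
Fix a sample path on which \eqref{eq:levy} holds, and on which Lemma~\ref{lem:average} holds for every pair $(s,a)$ with the finitely many intervals $[-B,B]$ and $\{q_\mu(s,a)\}$.
The first interval gives $\|q_k\|\le B+1$ for all large $k$.

Among the finitely many policies that occur infinitely often in $(\pi_k)$, choose $\pi$ maximal for the strict partial order $\succ$.
Then $q_k\in Q(\pi)$ infinitely often, and condition~(a) of $E_{\pi,n}$ holds for some $n$.
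By \eqref{eq:levy}, condition~(b) fails.
Thus $q_{\pi_k}=q_\pi$ for all large $k$, and Lemma~\ref{lem:average} gives $q_k\to q_\pi$.
Since $Q(\pi)$ is closed, $q_\pi\in Q(\pi)$.
By \eqref{eq:down}, $v_\mu\le v_\pi$ for every policy $\mu$.
Hence $\pi$ is optimal and $q_k\to q_{\pi_*}$.
\end{proof}

\end{document}
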